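\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[An exponential lower bound for adaptive time stepping]
{An exponential lower bound for the adaptive backward Euler--Newton
computation of the $L^1$ optimal transport density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Piazzon, Facca and Putti compute the $L^1$ optimal transport density by
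minimizing a finite element energy with backward Euler steps, which are solved
by Newton's method and lengthened geometrically. Under a nondegeneracy
hypothesis they obtain fast asymptotic convergence. We show that this cannot be
strengthened to a polynomial bound on the number of steps. On the uniform mesh
of the square with $N$ triangles we construct data of polynomial bit size that
satisfy their hypothesis, and for which the algorithm, started from the constant
density, needs $2^{cN}$ steps to reach accuracy $2^{-N^2}$. For a second forcing
term and a suitable positive initial guess, the relative error stays above a
constant for $2^{cN}$ steps. The data depend on the mesh and on the
time-stepping parameters, and the Newton tolerance is assumed to be at most
$2^{-N^2}$.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{$L^1$ optimal transport and its discrete gradient flow}
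Let $\Omega=(0,1)^2$ and let $f\in L^\infty(\Omega)$ have zero mean and compact
support. The cheapest way to carry $f^+$ onto $f^-$, at a cost proportional to
distance, is described by the \emph{transport density} $\mu\geq0$. Together with
a potential $u$ it solves the Monge--Kantorovich equations \cite{EG}
\[
-\operatorname{div}(\mu\nabla u)=f,\qquad |\nabla u|\le1,\qquad
|\nabla u|=1\quad\mu\text{-a.e.}
\]
Building on \cite{FDCP}, Piazzon, Facca and Putti \cite{PFP} approximate $\mu$
by piecewise constants on a triangulation $\mathcal T_h$, and $u$ by continuous
piecewise affine functions on its uniform refinement $\mathcal T_{h/2}$. They
prove that the minimizers of the convex energy
\[
E_h(\mu)=\max_{u\in\mathcal P_1(\mathcal T_{h/2})}
\Big\{2\int_\Omega fu\,dx-\int_\Omega(\mu+\delta)|\nabla u|^2dx\Big\}
+\int_\Omega\mu\,dx
\]
converge weakly$^*$ to the transport density as $h,\delta\to0$. To compute a
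minimizer they write $\mu=\sigma^2$ componentwise and integrate the gradient
flow of $F_h(\sigma)=E_h(\sigma^2)$ by the backward Euler scheme with a Newton
solver.

Their final algorithm multiplies the time step by $\alpha>1$ after each success,
and reduces it when Newton's method fails. Assuming that the minimizer is
nondegenerate and that only finitely many steps are rejected, they derive
super-exponential convergence \cite[Section 6]{PFP}. In their experiments
rejections are rare, and the number of steps grows slowly under refinement.
Facca and Benzi \cite{FB} observed similar behavior for a closely related method
on graphs, where the number of linear solves grew at most like the power $0.36$
of the number of edges.

This suggests a global bound of the kind known for interior point methods: a
number of steps that is polynomial in the size of the data and in the logarithms
of the accuracy and of the condition number. We prove that there is no such
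bound. We know of no earlier worst-case lower bound for this algorithm.

Several ideas come from other settings. Du et al.\ \cite{Du} built a nonconvex
function on which gradient descent meets a chain of saddle points, with
geometrically increasing escape times. We use the same mechanism.
Saddle-to-saddle motion for squared variables is studied in \cite{PF}. Here,
however, the objective is prescribed up to the choice of $f$, and we must show
that an implicit method with growing steps cannot jump over the saddles.
Encodings of linear systems in more special problems appear in
\cite{Itai,KZ,DKZ}, and our preliminary reduction to small coefficients is of
that standard kind. Exponential lower bounds for log-barrier methods are proved
in \cite{ABGJ}, with data of exponential bit size.

\subsection{Our study}
Throughout, $1/h$ is an integer, and $\mathcal T_h$ is obtained by cutting the
squares of side $h$ along the direction $(1,-1)$. It has $N=2h^{-2}$ triangles.
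We take $\delta\in\{h,h^2\}$, the two choices tested in \cite{PFP}. The
nondegeneracy assumption is the following.

\begin{hypothesis}[{\cite[Hypothesis 3.3]{PFP}}]\label{hyp}
There is a minimizer $\mu_h^*$ of $E_h$ such that $\Hess E_h(\mu_h^*)$ is
positive definite on the coordinates where $\mu_h^*>0$, and
$\partial_TE_h(\mu_h^*)\ne0$ for every other triangle $T$.
\end{hypothesis}

\begin{algorithm}[{\cite[Algorithm 3]{PFP}}]\label{alg}
The inputs are $\sigma^0>0$, $\tau_0>0$, $\alpha>1$, a tolerance $\epsilon$ and
a number $r_{\max}$. Given $\sigma^\ell$ and $\tau_\ell$, try the lengths
$\tau=\alpha\tau_\ell,\ \tau_\ell,\ \tau_\ell/\alpha,\dots$ in turn. For each of
them, perform at most $r_{\max}$ Newton iterations, starting at $\sigma^\ell$,
for the equation
\[
\nabla G_h(\sigma)=0,\qquad
G_h(\sigma)=F_h(\sigma)+\frac{|\sigma-\sigma^\ell|^2}{2\tau}.
\]
If an iterate $\sigma$ satisfies
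\begin{equation}\label{accept}
\sigma_T>0\quad\text{and}\quad
|\partial_TG_h(\sigma)|\le\epsilon|\sigma_T-\sigma_T^\ell|
\qquad\text{for all }T,
\end{equation}
set $\sigma^{\ell+1}=\sigma$ and $\tau_{\ell+1}=\tau$. Otherwise reject $\tau$.
\end{algorithm}

As described in \cite[Section 6]{PFP}, a rejected trial is discarded, so each
trial starts again at $\sigma^\ell$. We also allow $r_{\max}=\infty$, with the
limit of the Newton iterates as a further candidate. The outer stopping test
only truncates the sequence, so we omit it. Arithmetic is exact, and
$\mu^\ell=(\sigma^\ell)^2$.

Our main result is Theorem \ref{main}. Given $\alpha$, $\tau_0$ and a small $h$,
it provides a forcing term that satisfies Hypothesis \ref{hyp} and whose load
entries have $O(N^2)$ bits. For this forcing term, $\sigma^0\equiv1$, any
$\epsilon\le2^{-N^2}$ and any $r_{\max}$,
\[
E_h(\mu^\ell)-\min E_h\ge2^{-N^2}\qquad\text{for all }\ell\le2^{cN}.
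\]
For a second such forcing term and a specially chosen positive initial guess,
\[
\|\mu^\ell-\mu_h^*\|_{L^1}\ge c\,\|\mu_h^*\|_{L^1}
\qquad\text{for all }\ell\le2^{cN}.
\]
Poor conditioning alone does not explain these bounds. On both examples, exact
backward Euler steps of length $\alpha^\ell\tau_0$ would reach accuracy
$2^{-N^2}$ after $O(N^2)$ steps (Remark \ref{upper}).

We first show (Section \ref{sec:embed}) that linear relations between values of
the density can be imposed through the forcing term. We use this (Section
\ref{sec:data}) to make $E_h$ imitate the linear program
\[
\min\sum_jg_jz_j,\qquad x_j+z_j=a_j+Rx_{j+1},\quad x_j,z_j\ge0,
\qquad g_1\gg g_2\gg\cdots.
\]
Next (Section \ref{sec:step}) we analyze one time step. Suppose that $x_j$ is
tiny and that the earlier variables have reached their bounds. A step then
multiplies $\sqrt{x_j}$ by about $(1-2\tau g_j)^{-1}$, while $x_{j+1}$ shrinks
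at least twice as fast. Finally (Section \ref{sec:lower}) we prove that every
trial with $2\tau g_j>1$ is rejected, because Newton's method is attracted to a
root of the wrong sign. Thus $x_j$ can only recover at a bounded rate, and it
leaves $x_{j+1}$ with twice as far to go. An extra stage, indexed by $0$, starts
this process from the constant initial guess.

\section{Linear systems inside the finite element discretization}
\label{sec:embed}
\subsection{Checkerboard potentials}
Put
\[
A_T(u,\phi)=\int_T\nabla u\cdot\nabla\phi\,dx,\qquad
\|u\|_\mu^2=\sum_T(\mu_T+\delta)A_T(u,u),\qquad
\Lambda(\phi)=\frac2h\int_\Omega f\phi\,dx.
\]
Rescaling the potential by $h/2$ gives $E_h=\frac{h^2}4E$, where
\[
E(\mu)=\max_u\{2\Lambda(u)-\|u\|_\mu^2\}+2\sum_T\mu_T.
\]
From now on we use $E$, $F(\sigma)=E(\sigma^2)$ and the corresponding $G$. All
step lengths are thereby multiplied by $h^2/4$, and the Newton iterates are
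unchanged. If $u[\mu]$ denotes the maximizer, then
\begin{equation}\label{deriv}
\partial_TE=2-A_T(u[\mu],u[\mu]),\qquad
\nu^t(\Hess E)\nu=2\sup_{\phi}
\frac{\big(\sum_T\nu_TA_T(u[\mu],\phi)\big)^2}{\|\phi\|_\mu^2}.
\end{equation}

Label the coarse vertex $h(i_1,i_2)$ by $(t,y)=(i_1-i_2,i_1+i_2)$, and call $y$
its \emph{level}. Each triangle has its right angle at an \emph{apex}
$O=(t,y)$. Its \emph{base vertices} $P,Q$ are either $(t\pm1,y+1)$ or
$(t\pm1,y-1)$.

Given a set $V$ of coarse vertices, let
$u_V\in\mathcal P_1(\mathcal T_{h/2})$ equal $(-1)^y$ on $V$ and vanish at all
other fine nodes. A triangle is \emph{active} if its three vertices lie in $V$.
We write $\cA$ for the set of active triangles.

\begin{lemma}\label{checker}
If $T\notin\cA$, then $A_T(u_V,u_V)\le3/2$. If $T\in\cA$, then
$A_T(u_V,u_V)=2$ and, for all $\phi\in\mathcal P_1(\mathcal T_{h/2})$,
\[
2A_T(u_V,\phi)=u_V(O)\big(2\phi(O)-\phi(P)-\phi(Q)\big).
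\]
\end{lemma}
\begin{proof}
Let $P',Q'$ be the midpoints of $OP,OQ$. If $u$ vanishes at the three midpoints
of $T$, summation over the four fine triangles gives
\[
2A_T(u,\phi)=u_O(2\phi_O-\phi_{P'}-\phi_{Q'})
+u_P(\phi_P-\phi_{P'})+u_Q(\phi_Q-\phi_{Q'}).
\]
In particular $A_T(u,u)=u_O^2+(u_P^2+u_Q^2)/2$. When $u_P=u_Q=-u_O$, the
midpoint values of $\phi$ cancel.
\end{proof}

The object of this section is the null space
\[
\cN=\Big\{\nu\in\R^{\cA}:\ \sum_{T\in\cA}\nu_TA_T(u_V,\cdot)=0\Big\}.
\]
Put $\gamma_T=u_V(O)\nu_T$, where $O$ is the apex of $T$. By Lemma
\ref{checker}, $\nu\in\cN$ if and only if
\begin{equation}\label{vertex}
2\sum_{P\text{ is the apex of }T}\gamma_T
=\sum_{P\text{ is a base vertex of }T}\gamma_T\qquad\text{for all }P\in V.
\end{equation}

\subsection{Prescribing the null space}
A \emph{beam} over an integer interval $I$ is the set of vertices with $t\in I$
on two levels $3i+1,3i+2$. It has one vertex for each $t\in I$. A \emph{strut}
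is a single vertex $(t,3i)$, and its \emph{feet} are the four vertices
$(t\pm1,3i\pm1)$.

Our sets $V$ will be unions of beams and struts with three properties. Beams on
the same levels are separated by a missing vertex, struts on the same level
differ in $t$ by at least $4$, and all feet belong to beams. The active
triangles are then the triples of consecutive vertices of a beam, and the two
triangles that join each strut to its feet.

At a strut, \eqref{vertex} says that $\gamma_T$ takes opposite values on the two
triangles. We call the value on the upper one the \emph{force} of the strut.
Along a beam, \eqref{vertex} reads
\[
2\gamma(t)-\gamma(t-1)-\gamma(t+1)=\Phi(t).
\]
Here $\gamma(t)$ belongs to the triangle of the beam with apex $t$, and is zero
if there is none. The term $\Phi(t)$ is the sum of $\gamma_T$ over the strut
triangles with a foot at $t$. Summing twice, we see that this equation is
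solvable if and only if
\begin{equation}\label{balance}
\sum_t\Phi(t)=\sum_tt\,\Phi(t)=0,
\end{equation}
and that the solution is $\gamma(t)=-\sum_{t'<t}(t-t')\Phi(t')$. So $\cN$ is
parametrized by the forces that satisfy \eqref{balance} on every beam.

A \emph{crossword} is a finite set of cells of $\Z^2$, each with a weight
$\omega\in\{2,5\}$. It defines a linear system. Every maximal vertical run of
cells carries one unknown $\xi$, and every maximal horizontal run imposes the
equation $\sum\omega\xi=0$.

\begin{lemma}\label{crossword}
For every crossword there is a set $V$, contained in the boxes
$(20i,6i')+[0,20]\times[-5,5]$ of its cells $(i,i')$, such that $\cN$ is
isomorphic to the solution space. Each unknown equals $\nu_T$ for its own
triangle $T$, which shares a leg with an inactive triangle. On the beams and
struts attached to a cell, $|\nu_T|$ is at most an absolute constant times
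$\sum|\xi|$, the sum being over the horizontal run of that cell.
\end{lemma}
\begin{proof}
Use coordinates relative to $(20i,6i')$. Put $d=4$ if $\omega=5$, and $d=6$ if
$\omega=2$. To the cell we attach:
\begin{enumerate}[i)]
\item beams over $[1,9]$ and $[11,19]$, on the levels $1,2$ and on the levels
$-2,-1$;
\item struts at $t=5,13,17$ on the levels $\pm3$, which are shared with the
vertical neighbors;
\item struts at $t=d,10,20-d$ on level $0$, and also at $t=0$ (respectively
$t=20$) if the left (respectively right) neighbor is present;
\item a closing beam over $[1,19]$ on the levels $4,5$ (respectively $-5,-4$) if
the upper (respectively lower) neighbor is absent.
\end{enumerate}
Let $\varphi_t$ be the forces on level $0$, with the value zero for absent
struts. Let $\chi_t$ be the forces on level $3$. Taking moments about $d$ and
$20-d$, we write \eqref{balance} for the two upper beams in i) as
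\begin{align*}
\varphi_0+2\varphi_d+\varphi_{10}&=2\chi_5,\\
\varphi_{10}+2\varphi_{20-d}+\varphi_{20}&=2\chi_{13}+2\chi_{17},\\
(1-d)\varphi_0+(9-d)\varphi_{10}&=2(5-d)\chi_5,\\
(d-9)\varphi_{10}+(d-1)\varphi_{20}&=2(d-7)\chi_{13}+2(d-3)\chi_{17}.
\end{align*}
The two lower beams give the same equations for the forces on level $-3$. The
right-hand sides determine $(\chi_5,\chi_{13},\chi_{17})$, so this triple is
constant along a vertical run. The closing beams say exactly that it equals
$(1,-3,2)\xi$ for some $\xi\in\R$. The sum of the last two equations then
becomes
\[
\varphi_{20}-\varphi_0=\frac{4(10-d)}{d-1}\,\xi=\frac85\,\omega\xi.
\]
Along a horizontal run these equations are solvable if and only if
$\sum\omega\xi=0$, and the solution is unique. The first three equations then
determine $\varphi_{10},\varphi_d,\varphi_{20-d}$. This proves the isomorphism
and the bound.

On the lower triangle of the strut $(5,3)$ we have $\gamma_T=-\xi$, hence
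$\nu_T=\xi$. The triangle across its leg from $(5,3)$ to $(6,2)$ has the vertex
$(7,3)\notin V$.
\end{proof}

A \emph{chain} of length $n$ and size $R$ is a sequence of $n$ homogeneous
linear systems. Each has at most $R$ equations, at most $R$ unknowns, and
integer coefficients of modulus at most $R$. Consecutive systems share exactly
two unknowns, and other pairs share none.

\begin{proposition}\label{chain}
There are $c,C>0$, depending only on $R$, with the following property. For every
chain of length $n\le cN$ there is $V\subset[\frac14,\frac34]^2$ such that $\cN$
is isomorphic to the solution space of the chain. Each unknown equals $\nu_T$
for its own triangle, which shares a leg with an inactive triangle. Moreover,
$\cA$ splits into $n$ groups of at most $C$ triangles, and on the $i$-th group
$|\nu_T|\le C\max|\xi|$, the maximum being over the unknowns of the $i$-th
system.
\end{proposition}
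\begin{proof}
The equations $\xi+\xi^-=0$ and $\xi^-+\xi'=0$ introduce the negative and a copy
of an unknown. With them we give each system coefficients in $\{0,1\}$. Add one
more unknown and the equation $2\Sigma=0$, where $\Sigma$ is the sum of all
unknowns of the system. Replace every other equation $e=0$ by $3e+2\Sigma=0$.
All coefficients are now $2$ or $5$. By using extra copies and repeating
equations, we make all the matrices rectangles of the same bounded width
$p\ge5$ and height $q$.

Place the rectangles with lower left corners at
\[
\big((p-2)i,\ q(4b+(i\bmod2))\big),\qquad
0\le i\le2\lceil\sqrt n\,\rceil,\quad b=0,1,\dots,
\]
traversing the bands $b$ alternately from left to right and from right to left.
Within a band, consecutive rectangles touch along two columns, to which we
assign their shared unknowns. Rectangles at the same height are separated by
$p-4$ empty columns.

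At a turn, extend the two outer columns of the last rectangle upward by $3q$
cells, until they meet the first rectangle of the next band. Put a third column
of $3q$ cells beside them on the outside, and give all these cells the weight
$2$. This only defines one more auxiliary unknown. The resulting crossword is
equivalent to the chain, has diameter $O(\sqrt n)$, and has horizontal runs of
bounded length. Lemma \ref{crossword} applies.
\end{proof}

\section{Construction and conditioning of the discrete minimum problems}
\label{sec:data}
\subsection{The forcing terms}
Let $K=(1-\alpha^{-1/3})^{-1}$ and fix an integer $R\ge2e^{2K}$. Choose $c_1>0$
so that Proposition \ref{chain} allows chains of size $R$ and length $2m+2$,
where $m=\lfloor c_1N\rfloor$. Set
\[
J=\Big\lfloor\frac m{12\log_2\alpha}\Big\rfloor,\qquad
k=\lfloor c_2m\rfloor,\qquad
\zeta=2^{-m},\qquad\kappa=\zeta^k,\qquad\eta=\kappa^{100},
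\]
with $c_2\in(0,1)$ so small that, for large $N$,
\begin{equation}\label{param}
R^k\le\zeta^{-1/8},\qquad J\ge400k,\qquad\eta^2\ge2^{-N^2}.
\end{equation}
Note that $\alpha^{3J}\le\zeta^{-1/4}$. Constants $c,C$ depend only on $\alpha$
and $\tau_0$, and $N$ is always large. In particular
\[
N^C\le\zeta^{-1/100}\qquad\text{and}\qquad2^{CN}\le\kappa^{-1/100}.
\]

Consider the following system, in which $x_{k+1}=0$:
\begin{equation}\label{system}
y_j=-z_j=x_j-Rx_{j+1}\quad(1\le j\le k),\qquad
\frac{y_0}\zeta=-z_0=x_0-\frac1\zeta\sum_{j=1}^kx_j.
\end{equation}
It can be written as a chain of length $k+m+2$. The first $k$ systems, for
$j=k,\dots,1$, pass on $x_j$ and $\sum_{i\ge j}x_i$. The next one passes on a
copy of the full sum and the new unknown $y_0$. Each of the next $m$ systems
doubles both quantities, and the last one defines $x_0$ and $z_0$.

Take $V$ from Proposition \ref{chain}, and let $X_j,Y_j,Z_j$ be the triangles of
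$x_j,y_j,z_j$. We call \emph{reservoirs} all the active triangles other than the
$X_j$ and $Z_j$, $0\le j\le k$. The space $\cN$ is spanned by
$\nu^0,\dots,\nu^k$, where $\nu^j$ has $x_j=1$ and $x_i=0$ for $i\ne j$. For
$T\in\cA$ put
\[
\rho_T=\frac1N+|\nu^0_T|+\zeta\max_{j\ge1}|\nu_T^j|.
\]
On the $i$-th doubling system the last two terms are at most $C2^i\zeta$, and on
the earlier systems they are at most $C\zeta$. Hence $\sum_T\rho_T\le C_0$ for
an integer constant $C_0$. Let $L=16C_0$.

A \emph{basic set} $\cB$ consists of the reservoirs and one of $X_j,Z_j$ for
each $j$. Solving \eqref{system} in the order $j=k,\dots,0$ shows that
\begin{equation}\label{basic}
\text{the restriction }\cN\to\R^{\cA\setminus\cB}
\text{ has an inverse of norm at most }2^{CN}.
\end{equation}

Let $a_0=N$ and $a_j=\kappa\zeta^j$ for $1\le j<k$. Our two examples differ in
the choice of $a_k$:
\[
\text{(A)}\quad a_k=\kappa^2,\qquad\qquad
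\text{(B)}\quad a_k=N\zeta R^{1-k}.
\]
Let $\hat\mu$ equal $a_j$ on $Z_j$, $LN\rho_T$ on the reservoirs, and zero
elsewhere. Its entries sum to at most $CN$. Put
$\mu(x)=\hat\mu+\sum_jx_j\nu^j$.

For any density $\mu$ we now write $x_j=\mu_{X_j}$ and $z_j=\mu_{Z_j}$. If
$\mu=\mu(x)$, then
\begin{equation}\label{primal}
x_j+z_j=a_j+Rx_{j+1}\quad(1\le j\le k),\qquad
x_0+z_0=N+\frac1\zeta\sum_{j\ge1}x_j.
\end{equation}
Let $\bar x$ be the solution with all $z_j=0$, and put $\bar\mu=\mu(\bar x)$. We
have $\bar x_j\ge\kappa^2$, $\sum_{j\ge1}\bar x_j\le\frac32N\zeta$ and
$\bar x_0\le\frac52N$. In case (B) we also have $\bar x_0\ge2N$. On the
reservoirs $|\bar\mu_T-\hat\mu_T|\le3N\rho_T$, so $\bar\mu\ge0$.

Next choose
\[
g_j\in[\kappa^{10}\zeta^{j+1},\ \alpha^2\kappa^{10}\zeta^{j+1}],
\qquad0\le j\le k,
\]
in such a way that
\begin{equation}\label{resonance}
2\tau g_j\notin(\alpha^{-1/3},\alpha^{1/3})
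\quad\text{for every length }\tau\text{ that the algorithm can try}.
\end{equation}
These lengths form a geometric progression of ratio $\alpha$. So
\eqref{resonance} leaves for $g_j$ an interval of fixed relative length.

Put $b_0=g_0/\zeta$ and $b_j=g_j$ for $j\ge1$. Let $\psi_j$ be the fine hat
function at the midpoint of a leg that $Y_j$ shares with an inactive triangle.
Then $A_{Y_j}(\psi_j,\psi_j)=2$. Define
\[
v=\sum_{j=0}^k\sqrt{b_j/2}\;\psi_j,\qquad\bar u=u_V+v,\qquad
\Lambda(\phi)=\sum_T(\bar\mu_T+\delta)A_T(\bar u,\phi).
\]
We may take each $\sqrt{b_j/2}$ dyadic with $O(N^2)$ bits. The entries of the
load vector are then rational with $O(N^2)$ bits.

For each fine node $P$, choose a function $\psi_P^*$ supported on an adjacent
fine triangle, affine there, and such that $\int\psi_P^*\phi\,dx=\phi(P)$ for
affine $\phi$. If $\phi_P$ denotes the hat function at $P$, then
\[
f=\frac h2\sum_P\Lambda(\phi_P)\psi_P^*
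\]
has load $\Lambda$. It is bounded, has zero mean, and has compact support in
$\Omega$. Since $\delta\ge1/N$, the function $E$ is at most $N^C$ at
$\mu\equiv1$, and its derivatives of orders one to three are bounded by $N^C$ on
$\{\mu\ge0\}$.

\subsection{Well-posedness and conditioning}
For $\mu\ge0$ let $r=u[\mu]-\bar u$. It solves
\begin{equation}\label{req}
\sum_T(\mu_T+\delta)A_T(r,\phi)=\sum_T(\bar\mu_T-\mu_T)A_T(\bar u,\phi)
\qquad\text{for all }\phi.
\end{equation}
Since $v$ vanishes at the coarse vertices, $A_T(u_V,v)=0$ for $T\in\cA$.
Completing the square and using Lemma \ref{checker}, we find
\begin{equation}\label{energy}
E(\mu)-E(\bar\mu)=\|r\|_\mu^2+\sum_{T\notin\cA}c_T\mu_T
+\sum_jb_j(\bar\mu_{Y_j}-\mu_{Y_j}),
\end{equation}
where $c_T=2-A_T(\bar u,\bar u)\ge\frac14$. Likewise, \eqref{deriv} gives
\begin{equation}\label{dual}
\nu\cdot\nabla E(\mu)=-\sum_{T\in\cA}\nu_TA_T(v+r,v+r)
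\qquad\text{for all }\nu\in\cN.
\end{equation}
Since $\bar\mu-\hat\mu\in\cN$, equation \eqref{req} at $\hat\mu$ yields
$\|r\|_{\hat\mu}^2\le\sum_jb_j(\bar\mu_{Y_j}-\hat\mu_{Y_j})^2$. Therefore
\begin{equation}\label{hat}
E(\hat\mu)\le E(\bar\mu)+CNg_0.
\end{equation}
We shall work in the convex set
\[
\cS=\{\mu\ge0:\ E(\mu)\le E(\bar\mu)+\kappa^{10}\}.
\]

\begin{lemma}\label{sublevel}
Let $\mu\in\cS$. Then $\sum_T\mu_T\le CN$, and:
\begin{enumerate}[i)]
\item $\|r\|_\mu^2+\sum_{T\notin\cA}\mu_T\le CN\kappa^{10}$, and
$\partial_TE(\mu)\ge\frac14$ for $T\notin\cA$;
\item $\sum_T|\mu_T-\mu(x)_T|\le\kappa^4$, and $\mu_T\ge\hat\mu_T/2\ge1$ on the
reservoirs;
\item $E(\mu)-E(\bar\mu)\ge\|r\|_\mu^2+\sum_jg_jz_j-C\kappa^{14}$;
\item $\Hess E(\mu)\succeq2^{-CN}I$ on $\R^{\cB}$, for every basic set $\cB$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $2\sum_T\mu_T\le E(\mu)\le CN$ and $b_j\le C\kappa^{10}$. So i) follows
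from \eqref{energy}, \eqref{deriv} and Lemma \ref{checker}.

Let $B$ be the matrix with entries $2A_T(u_V,\phi_P)$, whose columns are indexed
by $T\in\cA$. It has integer entries, bounded norm and kernel $\cN$. The product
of the nonzero eigenvalues of $B^tB$ is a positive integer, so each of them is
at least $2^{-CN}$. By \eqref{req} and i), the vector $B(\mu-\bar\mu)|_{\cA}$
has norm at most $N^C\kappa^5$. Hence $\mu$ lies within $2^{CN}\kappa^5$ of
$\bar\mu+\cN$. Together with \eqref{basic} this proves the first part of ii).

Thus \eqref{primal} holds up to $\kappa^4$. Since $z_j\ge0$, we get
$0\le x_j\le\bar x_j+2^{CN}\kappa^4$. On the reservoirs it follows that
$|\mu_T-\hat\mu_T|\le4N\rho_T$, which completes ii).

Statement iii) follows from ii) and \eqref{energy}, whose last sum equals
$\sum_jg_jz_j$ on $\bar\mu+\cN$. Finally, $B$ is injective on $\R^{\cB}$ by
\eqref{basic}. The same eigenvalue argument gives $|B\nu|\ge2^{-CN}|\nu|$ there.
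Since $A_T(v+r,v+r)\le N^C\kappa^{10}$, testing \eqref{deriv} with hat functions
proves iv).
\end{proof}

\begin{proposition}[Nondegeneracy]\label{nondeg}
In both cases, every $\mu\ge0$ with $E(\mu)\le E(\bar\mu)+\kappa^{14}$ satisfies
$|\mu-\bar\mu|\le2^{CN}\kappa^3$. The minimizer $\mu_h^*$ is unique, vanishes on
all the $Z_j$, and satisfies Hypothesis \ref{hyp}. The condition number of
$\Hess F$ at $\sqrt{\mu_h^*}$ is at most $2^{N^2}$.
\end{proposition}
\begin{proof}
For such a $\mu$, Lemma \ref{sublevel} iii) gives $\|r\|_\mu^2\le C\kappa^{14}$
and $z_j\le C\kappa^3/\zeta$. The first claim follows from Lemma \ref{sublevel}
ii) and \eqref{basic}.

Now let $\mu$ be a minimizer, and let $\cB$ be the basic set that contains all
the $X_j$. By the first claim $\mu>0$ on $\cB$, so $\partial_TE=0$ there. Apply
\eqref{dual} to the null vector with entry $-1$ on $Z_j$ and $0$ on the other
$Z_i$. Since $g_j\ge\kappa^{12}$, we obtain
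\[
\partial_{Z_j}E(\mu)=g_j+O\big(N\sqrt{g_j}\,\kappa^7+2^{CN}\kappa^{14}\big)
\ge g_j/2.
\]
Thus $\partial_TE>0$ and $\mu_T=0$ for all $T\notin\cB$. Lemma \ref{sublevel}
iv) now gives uniqueness and Hypothesis \ref{hyp}. By the formula
\begin{equation}\label{hessF}
\Hess F=2\diag(\nabla E)+4\diag(\sigma)(\Hess E)\diag(\sigma),
\end{equation}
the spectrum of $\Hess F$ at the minimizer lies in $[\kappa^{12},N^C]$.
\end{proof}

\section{Analysis of one backward Euler step}\label{sec:step}
Consider an accepted step of length $\tau\le\kappa^{-12}$ from $\mu^-$ to $\mu$.
Put
\[
w_T=\sqrt{\mu^-_T/\mu_T}-1>-1,\qquad s_j=2\tau g_j.
\]
Thus $w_T>0$ means that the density decreases on $T$. If
$\epsilon\le2^{-N^2}$, condition \eqref{accept} implies
\begin{equation}\label{step}
2\tau\,\partial_TE(\mu)=(1+\theta_T)w_T,\qquad|\theta_T|\le\kappa^{25}.
\end{equation}
In this section a \emph{step} is any pair of positive densities that satisfies
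\eqref{step} with $\tau\le\kappa^{-12}$. Since $|\nabla E|\le N^C$, we have
$2\tau\partial_TE(\mu)=w_T+O(\kappa^{12})$.

Equation \eqref{step} says that $\mu$ minimizes the strictly convex function
\begin{equation}\label{prox}
E(\mu)+\frac1{2\tau}\sum_T(1+\theta_T)
\Big(\sqrt{\mu_T}-\sqrt{\mu_T^-}\Big)^2.
\end{equation}
Hence $E(\mu)\le E(\mu^-)$, and steps never leave $\cS$. For fixed $\theta$ and
$\mu^-$, the minimizer of \eqref{prox} is positive, depends continuously on
$\tau$, and tends to $\mu^-$ as $\tau\to0$.

We call $\mu\in\cS$ \emph{low} if $x_k\le2\kappa^2$. In case (A) every point of
$\cS$ is low. At a low point, \eqref{primal} and downward induction give
\begin{equation}\label{low}
x_j+z_j=a_j(1+O(\zeta))\quad(j\ge1),\qquad
\sum_{j\ge1}x_j\le C\kappa\zeta,\qquad x_0+z_0=N+O(\kappa).
\end{equation}
In a step between low points, $x_j$ and $z_j$ therefore cannot both decrease
appreciably:
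\begin{equation}\label{minw}
\min\{w_{X_j},w_{Z_j}\}\le C\zeta\qquad(j\ge1).
\end{equation}

\begin{lemma}[Reduced step equations]\label{reduced}
Consider a step between low points with $s_k\le1$. There are numbers
$\tilde s_j$ with $|\tilde s_j-s_j|\le\zeta^{1/2}s_j$ such that, on setting
$p_0=0$ and $p_j=\tilde s_j-w_{Z_j}$ for $j\geq1$,
\begin{equation}\label{rec}
w_{X_j}=-p_j+Rp_{j-1}+\Pi_j\qquad(1\le j\le k),
\end{equation}
where
\begin{equation}\label{Pi}
\Pi_j\ge\frac{s_0z_0}{16N\zeta}-N^C\zeta,\qquad
|\Pi_j|\le\frac{2|w_{X_0}|}\zeta+N^C\zeta.
\end{equation}
Moreover, $w_{Z_0}\ge s_0/2-2$.
\end{lemma}
\begin{proof}
We shall apply \eqref{dual} to $\nu^0,\dots,\nu^k$. Put $q=-w_{X_0}<1$ and
$M=\zeta(s_0z_0+\zeta)$.

\emph{The remainder $r$.} Let $\cB$ be the basic set that contains, for each
$j$, whichever of $X_j,Z_j$ carries the larger value of $\mu$. On $\cB$ we have
$\mu_T\ge\kappa^2/3$, hence $|w_T|\le N^C/\kappa$. For active $T$, formula
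\eqref{deriv} gives $2A_T(\bar u,r)=-\partial_TE+O(N^C\kappa^{10})$. Thus
\[
\tau|A_T(\bar u,r)|\le N^C\kappa^{-2}\qquad\text{on }\cB.
\]
By Lemma \ref{sublevel} ii) and \eqref{basic}, we can write $\bar\mu-\mu=\nu+e$
on $\cA$, where $\nu\in\cN$, $e$ is supported on $\cB$, and
$|e|\le2^{CN}\kappa^4$. Take $\phi=r$ in \eqref{req} and multiply by $\tau$. The
contributions of $e$ and of the inactive triangles are $O(\kappa)$, so
\[
\tau\|r\|_\mu^2=\tau\sum_j\nu_{Y_j}A_{Y_j}(v,r)+O(\kappa).
\]
Up to $2^{CN}\kappa^4$, we have $\nu_{Y_0}=\zeta z_0$ and $\nu_{Y_j}=z_j$ for
$j\ge1$. Young's inequality gives
\begin{equation}\label{rbound}
\tau\|r\|_\mu^2\le\zeta s_0z_0^2+\sum_{j\ge1}s_jz_j^2+C\kappa\le N^CM.
\end{equation}
Here we used $s_jz_j^2\le C\kappa\zeta^{3j}$ for $1\le j<k$, and
$z_k\le2N\zeta$.

Young's inequality also shows that $A_{Y_j}(v+r,v+r)$ differs from $b_j$ by at
most $\zeta^{1/2}b_j+2\zeta^{-1/2}A_{Y_j}(r,r)$. So we can choose
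$\tilde s_0,\dots,\tilde s_k$ as in the statement with
\begin{align*}
2\tau\zeta A_{Y_0}(v+r,v+r)&=\tilde s_0+O(N^CM),\\
2\tau A_{Y_j}(v+r,v+r)&=\tilde s_j+O(N^CM/\zeta)\qquad(j\ge1).
\end{align*}

\emph{The reservoirs.} By \eqref{low}, $|x_0-x_0^-|\le4N|q|$, and a reservoir
changes by at most $\rho_T|x_0-x_0^-|+C\kappa$. Hence on the reservoirs
\[
|w_T|\le\frac{|\mu_T-\mu_T^-|}{\hat\mu_T}\le\frac{4|q|}L+C\kappa.
\]
By the choice of $L$, they contribute at most $|q|/4+C\kappa$ in modulus to
$\nu^0\cdot w$. They contribute at most $(|q|/4+C\kappa)/\zeta$ to
$\nu^j\cdot w$ for $j\ge1$.

\emph{The equations.} Formula \eqref{dual} for $\nu^0$ now reads
\begin{equation}\label{zero}
\tilde s_0-w_{Z_0}=\beta_0q+O(N^CM),\qquad\tfrac34\le\beta_0\le\tfrac54.
\end{equation}
This gives $w_{Z_0}\ge s_0/2-2$. For $j\ge1$, the vector $\nu^j$ has the entries
$1/\zeta$ on $Z_0$ and $-1$ on $Y_0$. So \eqref{dual} and \eqref{zero} give
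\eqref{rec} with
\begin{equation}\label{Pi2}
\Pi_j=\beta_jq/\zeta+O\big(N^C(s_0z_0+\zeta)\big),\qquad
\tfrac12\le\beta_j\le\tfrac32.
\end{equation}
Finally, $\mu_T^-\ge(1+2w_T)\mu_T$, and $x_0+z_0$ changes by $O(\kappa)$.
Therefore $z_0w_{Z_0}\le x_0q+C\kappa$. Inserting \eqref{zero}, we get
\[
(x_0+\beta_0z_0)\,q\ge\tfrac12s_0z_0-N^C\zeta^2.
\]
The factor on the left lies in $[N/2,2N]$, so $q\ge s_0z_0/(4N)-N^C\zeta^2$.
Together with \eqref{Pi2} this proves both bounds in \eqref{Pi}.
\end{proof}

\begin{proposition}[Growth and decay]\label{relay}
Let $1\le j\le k$. Consider a step with $s_j\le\alpha^{-1/3}$ from a point
$\mu^-\in\cS$ at which $x_i^-\le\eta$ for all $i\ge j$. Then, for
$j\le i\le k$,
\[
\frac12\log\frac{x_i}{x_i^-}\le C\zeta^{1/2}+
\begin{cases}
Ks_j&\text{if }i=j,\\
-2Ks_j&\text{if }i=j+1,\\
0&\text{if }i>j+1.
\end{cases}
\]
\end{proposition}
\begin{proof}
Suppose first that $x_i\le\kappa^3$ for all $i\ge j$. Then both points are low.
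For $i\ge j$, \eqref{low} gives $w_{Z_i}=O(\zeta)$, so
$p_i=\tilde s_i+O(\zeta)$. For $1\le i<j$, either alternative in \eqref{minw},
combined with \eqref{rec} and \eqref{Pi}, gives
\[
p_i\ge\min\{Rp_{i-1},0\}-N^C\zeta.
\]
Hence $p_{j-1}\ge-R^kN^C\zeta\ge-\zeta^{1/2}$. Now \eqref{rec} yields
\[
w_{X_j}\ge-s_j-C\zeta^{1/2},\qquad
w_{X_i}\ge\tfrac R2s_{i-1}-C\zeta^{1/2}\quad(i>j).
\]
The quantity to be estimated is $-\log(1+w_{X_i})$. For
$0\le s\le\alpha^{-1/3}$ we have
\[
-\log(1-s)\le Ks,\qquad\log(1+Rs/2)\ge s\log(1+R/2)\ge2Ks.
\]
This proves the claim under our extra assumption. In particular, the assumption
improves itself to $x_i\le C\eta<\kappa^3$ for $i\ge j$.

To remove the assumption, keep $\theta$ fixed and let the length in
\eqref{prox} increase from $0$ to $\tau$. By continuity, $\max_{i\ge j}x_i$
never reaches $\kappa^3$.
\end{proof}

\section{The lower bound for adaptive time-stepping}\label{sec:lower}
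This section is devoted to the main result.

\begin{theorem}\label{main}
Fix $\alpha>1$ and $\tau_0>0$. There is $c>0$ such that, for all sufficiently
small $h$ and for $\delta\in\{h,h^2\}$, there are forcing terms
$f_A,f_B\in L^\infty(\Omega)$ with zero mean and compact support and with the
following properties. Their load vectors have rational entries of $O(N^2)$
bits. For each of them Hypothesis \ref{hyp} holds, and $\Hess F_h$ has condition
number at most $2^{N^2}$ at the minimizer.

Run Algorithm \ref{alg} with any $\epsilon\in[0,2^{-N^2}]$ and any $r_{\max}$.
Every iterate with $\ell\le2^{cN}$ satisfies the following.
\begin{enumerate}[(A)]
\item For $f_A$ and $\sigma^0\equiv1$,
\[
E_h(\mu^\ell)-\min E_h\ge2^{-N^2}\qquad\text{and}\qquad
\|\mu^\ell-\mu_h^*\|_{L^\infty}\ge2^{-N^2}.
\]
\item For $f_B$ and a certain initial guess with $2^{-N^2}\le\mu^0\le N/c$,
\[
\|\mu^\ell-\mu_h^*\|_{L^1}\ge c\,\|\mu_h^*\|_{L^1}.
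\]
\end{enumerate}
\end{theorem}

We take the forcing terms of Section \ref{sec:data}. In case (B) we start at
$\mu^0=\hat\mu+\eta^2$. The first task is to find an index $n_0$ such that
\begin{equation}\label{start}
\mu^{n_0}\in\cS,\qquad
x_1,\dots,x_k\le\eta^2\text{ at }\mu^{n_0},\qquad
2\tau_\ell g_0\le\zeta^{1/4}\text{ for }0\le\ell\le n_0.
\end{equation}
In case (B) we can take $n_0=0$, by \eqref{hat} and $\partial_TE\le2$.

\subsection{Starting from the constant density}
\begin{lemma}\label{seed}
In case (A), let $n\le2^k$ and suppose that $2\tau_\ell g_0\le\zeta^{1/4}$ for
all $\ell\le n$. Then $z_0\ge N^{-C}$ at $\mu^0,\dots,\mu^n$. If moreover
$2\tau_{n+1}g_0>\zeta^{1/4}$, then \eqref{start} holds with $n_0=n$.
\end{lemma}
\begin{proof}
As is usual for entropy-like proximal methods \cite{IST}, we use the relative
entropy
\[
D(\mu)=\sum_T\Big(\mu_T-\hat\mu_T+\hat\mu_T\log\frac{\hat\mu_T}{\mu_T}\Big).
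\]
All its terms are nonnegative, and $D(\mu^0)\le CN\log N$. Along the iteration,
$\sum_T\mu_T\le E(\mu^0)\le N^C$. In any step, the inequalities
$\log(1+w)\le w$ and $(1+w)^2\ge1+2w$, followed by \eqref{step} and the
convexity of $E$, give
\begin{equation}\label{entropy}
D(\mu)-D(\mu^-)\le2\sum_T(\hat\mu_T-\mu_T)w_T
\le4\tau\big(E(\hat\mu)-E(\mu)\big)+\kappa.
\end{equation}
By \eqref{hat} and Lemma \ref{sublevel} iii), $E(\hat\mu)-\min E\le CNg_0$. So
each of the first $n$ steps raises $D$ by at most $CN\zeta^{1/4}$. Since
$2^k\le\zeta^{-1/8}$, we get $D(\mu^\ell)\le CN\log N$ for $\ell\le n$. The term
of $D$ that belongs to $Z_0$ is $z_0-N+N\log(N/z_0)$. Hence $z_0\ge N^{-C}$.

Now suppose that $2\tau_{n+1}g_0>\zeta^{1/4}$. Lengths grow by a factor at most
$\alpha$, and $2\tau_0g_0\le\kappa$. So $n>J$, and the steps $n-J,\dots,n$ all
have $s_0\ge\zeta^{1/2}$. For the first of them, \eqref{entropy} gives
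\[
E(\mu^{n-J})\le E(\hat\mu)+N^Cg_0\zeta^{-1/2}\le E(\bar\mu)+\kappa^{10}.
\]
The remaining $J$ steps therefore join low points. In each of them,
$\Pi_j\ge2\zeta^{-1/3}$ by \eqref{Pi}.

We claim that in these steps $w_{X_j}\ge\zeta^{-1/3}$ for all $j\ge1$. We have
$p_j\le2$, so \eqref{rec} gives the claim for $j=1$. If it holds for $j-1$, then
\eqref{minw} gives $p_{j-1}\ge-C\zeta$, and \eqref{rec} gives it for $j$. After
the $J$ steps we have $x_j\le\zeta^{2J/3}\le\eta^2$.
\end{proof}

\subsection{Rejection of long steps}
We use the Newton--Kantorovich theorem \cite{Ortega} in the following form.
Suppose that at the starting point $\|(\Hess G)^{-1}\|\le\beta$ and the Newton
increment has norm at most $\varrho<\frac12$. Suppose also that $\Hess G$ is
$H$-Lipschitz on the unit ball about this point, with $2\beta H\varrho\le1$.
Then the Newton iterates exist, converge, and stay within $2\varrho$ of the
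starting point.

\begin{proposition}\label{barrier}
Assume \eqref{start}, and let $1\le j\le k$ and $n\ge n_0$. Suppose that
$x_i\le\eta$ for all $i\ge j$ at $\mu^{n_0},\dots,\mu^n$, and that
$2\tau_\ell g_j<1$ for all $\ell\le n$. Then $2\tau_{n+1}g_j<1$.
\end{proposition}
\begin{proof}
Only the first trial, $\tau=\alpha\tau_n$, can have $2\tau g_j\ge1$. Assume that
it does. By \eqref{resonance}, $2\tau g_j\ge\alpha^{1/3}$, and also
$\tau\le\kappa^{-12}$. We show that this trial is rejected.

Since $\alpha^{3J}\le\zeta^{-1/4}$, each of the last $3J$ accepted steps has
$s_j\ge\zeta^{1/4}$. These steps have length at least $\kappa^{-10}$, and they
satisfy $s_i\ge c\zeta^{-3/4}$ for $i<j$. By \eqref{start} they exist and come
after $n_0$, so Lemma \ref{reduced} applies to them. Let $\cB$ be the basic set
that contains $X_i$ for $i<j$ and $Z_i$ for $i\ge j$.

\emph{The density is small off $\cB$.} In all $3J$ steps, $w_T\ge\zeta^{-1/2}$
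for $T=Z_0$ and for inactive $T$, by Lemmas \ref{reduced} and \ref{sublevel} i).
After $J$ steps these components are at most $CN\zeta^J\le\eta$. From then on
$w_{X_0}=O(\kappa)$ by \eqref{low}, and so $\Pi_i=O(N^C\zeta)$.

As $w_{X_i}>-1$, the recursion \eqref{rec} now gives $p_i\le2R^k$. Hence
$w_{Z_i}\ge\zeta^{-1/2}$ for $1\le i<j$, and after $J$ more steps these $z_i$
are at most $\eta$ too. During the last $J$ steps, therefore, $\mu_T\le\eta$ off
$\cB$. By \eqref{low}, $\mu_T\ge\kappa^2/2$ on $\cB$.

\emph{The gradient is small on $\cB$.} During these last steps, let $d_\ell$ be
the norm of the restriction of $\nabla E(\mu^\ell)$ to $\cB$. Equation
\eqref{step} gives
\[
d_\ell\le2\kappa^8\big|(\mu^\ell-\mu^{\ell-1})|_{\cB}\big|.
\]
Lemma \ref{sublevel} iv), integrated along the segment between the two iterates,
gives
\[
\big|(\mu^\ell-\mu^{\ell-1})|_{\cB}\big|\le2^{CN}(d_\ell+d_{\ell-1}+\eta).
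\]
Thus $d_\ell\le\kappa(d_{\ell-1}+\eta)$, and so $d_n\le\eta$. Consequently
\[
|\nabla G(\sigma^n)|=|\nabla F(\sigma^n)|\le N^C\kappa^{50}.
\]

\emph{The Newton matrix is invertible.} Let $w$ refer to the last accepted step.
For $1\le i<j$ we have $w_{X_i}=O(\zeta)$ by \eqref{low}. So \eqref{rec} gives
$|p_{j-1}|\le R^kN^C\zeta$. Since also $w_{Z_j}=O(\zeta)$, it follows that
$w_{X_j}=-2\tau_ng_j+O(\zeta^{1/2})$.

For every other $T\notin\cB$ we have $w_T\ge-C\zeta^{1/2}$, by the first part of
the proof and Proposition \ref{relay}. Multiplying \eqref{step} by $\alpha$, we
obtain
\begin{equation}\label{sign}
2\tau\,\partial_{X_j}E(\mu^n)\le-\alpha^{1/3}+C\zeta^{1/2},
\end{equation}
while $2\tau\partial_TE(\mu^n)\ge-C\zeta^{1/2}$ for the other $T\notin\cB$.

By \eqref{hessF}, $\Hess G(\sigma^n)$ is within $N^C\kappa^{50}$ of a block
diagonal matrix. Its block on $\cB$ is at least $I/\tau$. Its other block is
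diagonal, with entries $(1+2\tau\partial_TE)/\tau$ of modulus at least $c/\tau$.
Hence $\|(\Hess G(\sigma^n))^{-1}\|\le C\kappa^{-12}$.

\emph{Conclusion.} The Newton--Kantorovich theorem applies with
$\beta=C\kappa^{-12}$, $\varrho=N^C\kappa^{38}$ and $H=N^C$. All Newton iterates
and their limit lie within $\kappa^{37}$ of $\sigma^n$. At all these points
\eqref{sign} remains true, with a larger $C$. But an accepted point satisfies
\eqref{step}, which forces $2\tau\partial_{X_j}E>-1-\kappa^{25}$. So none of
them is accepted.
\end{proof}

\subsection{Counting the steps}
\begin{proof}[Proof of Theorem \ref{main}]
The statements about the data were proved in Section \ref{sec:data}. Assume that
\eqref{start} holds for some $n_0\le2^k$. We claim that
\begin{equation}\label{claim}
x_k\le\eta\quad\text{at every iterate with }n_0\le\ell\le2^k.
\end{equation}
Suppose that this fails. For $1\le j\le k$, let $n_j$ be the first index after
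$n_0$ at which $\max_{i\ge j}x_i>\eta$. Then $n_1\le\dots\le n_k\le2^k$.

By Proposition \ref{barrier}, induction and \eqref{resonance}, every step
$\ell\le n_j$ has $s_j\le\alpha^{-1/3}$. So Proposition \ref{relay} applies to
the steps $n_0<\ell\le n_j$. Its error terms add up to at most
$C2^k\zeta^{1/2}\le1$. In particular $x_i\le e^2\eta^2$ at $n_j$ for $i>j$, and
it is $x_j$ that exceeds $\eta$ there. Put
\[
\Sigma_j=\sum_{n_0<\ell\le n_j}2\tau_\ell g_j\le n_j.
\]
The variable $x_1$ grows from at most $\eta^2$ to more than $\eta$. Hence
$K\Sigma_1+1\ge\frac12\log(1/\eta)$, and so $\Sigma_1>2$.

The quantity $\frac12\log x_{j+1}$ falls by at least $2K\Sigma_j-1$ between
$n_0$ and $n_j$. It then rises by at most $K\Sigma_{j+1}+1$ up to $n_{j+1}$. Its
net rise exceeds $\frac12\log(1/\eta)>2$. Therefore $\Sigma_{j+1}\ge2\Sigma_j$,
and $n_k\ge\Sigma_k>2^k$. This contradiction proves \eqref{claim}.

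In case (A), Lemma \ref{seed} and \eqref{claim} show that every iterate with
$\ell\le2^k$ has either $z_0\ge N^{-C}$ or $x_k\le\eta$. At $\bar\mu$ we have
$z_0=0$ and $x_k=\kappa^2$. Hence $\|\mu^\ell-\bar\mu\|_\infty\ge\kappa^2/2$.
Proposition \ref{nondeg} gives
\[
\|\mu^\ell-\mu_h^*\|_\infty\ge\kappa^2/4,\qquad
E(\mu^\ell)-\min E\ge\kappa^{14}.
\]
Statement (A) follows from \eqref{param}.

In case (B), all these iterates are low by \eqref{claim}, so $x_0\le N+1$ by
\eqref{low}. At $\mu_h^*$ we have $x_0\ge2N-1$, and the entries of $\mu_h^*$ sum
to at most $CN$. This gives (B). Since $k\ge cN$, the proof is complete.
\end{proof}

\begin{remark}\label{upper}
For exact steps, \eqref{entropy} holds without the term $\kappa$, for all
lengths, and with $\mu_h^*$ in place of $\hat\mu$. In both examples this gives
$E(\mu^\ell)-\min E\le N^C/\tau_\ell$. If the positive solution of every
backward Euler equation were available, the lengths $\alpha^\ell\tau_0$ would
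therefore reach accuracy $2^{-N^2}$ in $O(N^2)$ steps. The loss is caused by the
rejections. Indeed, the proof shows that $\tau_\ell\le\kappa^{-12}$ for
$\ell\le2^k$, so at least $\ell-CN^2$ trials are rejected during the first
$\ell$ steps.
\end{remark}

\begin{remark}
Theorem \ref{main} is a worst-case statement. The forcing terms oscillate at the
scale of the mesh and depend on $h$, $\alpha$ and $\tau_0$, so there is no
conflict with the experiments of \cite{PFP}. In case (A) the delay is proved
only at very high accuracy, and case (B) uses a special initial guess. Newton
tolerances larger than $2^{-N^2}$ are not covered. A restriction of this type is
natural here: the proof of \cite[Proposition 5.2]{PFP} needs $\epsilon\tau<1$
where $F_h$ is not convex, and the time scales $1/g_j$ of our examples are
exponential in $N^2$.
\end{remark}

\end{document}
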